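# Out-of-Bag Accountants: Optimal privacy cost for differentially private bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample-and-aggregate makes any learner private by training $n$ teachers on disjoint chunks of the data and perturbing their vote. It can answer about $n^2$ queries on which the teachers disagree. The differentially private bagging of Jordon, Yoon and van der Schaar uses several partitions to raise this number by a factor of at most four. We show that several partitions can give a polynomial gain. Our mechanism charges each record only for the gap between its in-bag and out-of-bag votes. It requires no retraining, and it is differentially private for every learner, dataset and adaptive analyst. If each record's root-mean-square gap is at most $\gamma$, it answers about $\min\{n^2/\gamma^2,n^4\}$ queries. We prove a lower bound that matches its error up to an absolute constant, including the dependence on $\epsilon$ and $\delta$. We also show that the stopping rule of the original algorithm violates differential privacy.

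## 1 Introduction

Predictions made by a model can reveal the records it was trained on. Differential privacy [2] limits this leakage, usually through noise proportional to the largest effect that one record can have. For most learners, no useful bound on this effect is known.

Subsample-and-aggregate [3] creates such a bound by letting each record reach only one of $n$ teachers. Jordon, Yoon and van der Schaar [1] use $k$ partitions and keep a separate accountant for each record. Their main bound (Theorems 4 and 5 of [1]) charges record $u$ the amount $2\lambda^2m(x;u)^2l(l+1)$ for a query $x$. Here $\lambda$ is the inverse noise scale, $l$ is the order of the moment, and $1-m(x;u)$ is the smallest vote share of any class among the teachers trained on $u$. Since $m\ge 1/2$, the saving is at most a factor of four, even for a record that affects nothing.

In this work we replace $m$ by the *out-of-bag gap*: the average vote of the teachers that saw $u$, minus that of the teachers that did not. Its norm is at most $m$ and can be arbitrarily small. Write

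$$L=\log(1/\delta),\qquad \kappa=\frac{L}{\epsilon n}.$$

If every record has root-mean-square gap at most $\gamma$ and $k$ is large enough, we answer $T\le1/\delta$ queries with noise of order

$$\frac{\sqrt{TL}}{\epsilon n}\,(\gamma+\kappa). \tag{1}$$

The first factor is the noise needed by subsample-and-aggregate, and by [1]. Privacy holds whatever the gaps are (Theorem 7), and both terms of (1) are necessary (Theorem 8). For constant $\epsilon$, small constant error, $\delta=n^{-7}$ and $\gamma\le\kappa$, the optimal number of queries is $\Theta(n^4/\log^3n)$. No private aggregator of a single partition can guarantee more than $O(n^2\log n)$ (Theorem 10).

## 2 Related Works

PATE [5, 6], the stability method of [7] and target charging [8] save privacy on queries where the teachers agree. Our saving applies to the queries where they disagree. Our mechanism can also leave high-consensus queries uncharged, so the two savings combine.

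The individual filter of [9] retires a record once its budget is spent. It requires that, given the past outputs, a record's charge does not depend on the other records. The charges in [1] and in this paper do depend on them, and so are per-instance in the sense of [10]. Designing a filter for such charges is posed as an open problem in [11]. We give one for bagged votes.

The closest techniques come from graph privacy and U-statistics. Sealfon and Ullman [12] estimate edge density by smoothly down-weighting atypical vertices, and prove a scalar two-term rate analogous to (1). Chaudhuri et al. [13] extend their method to scalar U-statistics, using in-bag averages. In our notation, the leading terms of their privacy error are $\gamma/(\epsilon n)+1/(\epsilon n)^2$. Under composition over $T$ queries the second term becomes $TL/(\epsilon n)^2$, so this approach also stops at about $n^2$ queries. Jain, Smith and Wagaman [14] give an online form of propose-test-release [15] for non-adaptive graph streams.

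We take the outlier-counting score and the linear ramp from [12, 13], and the online test from [14]. We add an online correction whose sensitivity is bounded over the whole adaptive stream at once. Our lower bound applies the fingerprinting lemma [20] and the group-privacy idea of [21] to a new ensemble in which every record has exactly zero influence.

General black-box wrappers [16, 17, 18] release a single value by searching the subsets obtained by deleting $\Omega(L/\epsilon)$ records. Their accuracy depends on stability throughout that neighbourhood. In [18], which treats vector outputs, the deletion depth grows polynomially with the dimension. We use only the teachers already trained. Finally, [19] shows that bagging makes the *average* record's influence small, which does not by itself give privacy.

## 3 Differential Privacy

A dataset $\mathcal D$ is a set of at most $N$ records, where $N$ is public. Records may carry identifiers, so repeated values are allowed. An analyst asks up to $T$ queries, each of which may depend on earlier answers. The *transcript* is the list of answers, and so includes the time at which the mechanism halts.

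**Definition 1** (Indistinguishability). Two distributions $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ and $Q(\mathcal S)\le e^\epsilon P(\mathcal S)+\delta$ for every event $\mathcal S$.

**Definition 2** (Differential Privacy [2]). A mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst and all datasets $\mathcal D$ and $\mathcal D\cup\{w\}$, the two transcripts are $(\epsilon,\delta)$-indistinguishable.

## 4 Bagging with Out-of-Bag Accountants

Let $n\ge2$. Each record $u$ receives secret, independent, uniform indices $h_1(u),\dots,h_k(u)\in[n]$, and we write $I(u)=\{(i,h_i(u)):i\in[k]\}$. Teacher $f_{ij}$ is trained on the possibly empty chunk $\{u\in\mathcal D:h_i(u)=j\}$, by an arbitrary learner with an independent seed.

Votes $f_{ij}(x)$ lie in a convex set $K\subset\mathbb R^d$ of Euclidean diameter at most one. For two classes take $K=[0,1]$. For more classes take the probability simplex scaled by $1/\sqrt2$.

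Let $v(x)$ be the average of all $nk$ votes. Let $v_{\rm in}(x;u)$ and $v_{\rm out}(x;u)$ be the averages over $I(u)$ and over its complement. Thus $v=v_{\rm out}+(v_{\rm in}-v_{\rm out})/n$.

We aim to release $\Phi(v(x))$ for a public *link* $\Phi:\mathbb R^d\to\mathbb R^d$. Its derivative $D\Phi$ must have operator norm at most one and be $\Lambda$-Lipschitz. The *margin* of $x$ is the distance from $v(x)$ to $\{a\in K:D\Phi(a)\ne0\}$. The basic case is the identity link, for which $\Lambda$ and all margins are zero. Other links serve to make high-consensus queries free.

### 4.1 Out-of-Bag Accountants

**Definition 3.** The gap of $u$ at $x$, and its accountant after queries $x_1,\dots,x_t$, are

$$g(x;u)=n\big[\Phi(v(x))-\Phi(v_{\rm out}(x;u))\big],\qquad a_t(u)=\Big(\sum_{\tau\le t}\|g(x_\tau;u)\|^2\Big)^{1/2}.$$

By the fundamental theorem of calculus,

$$g=\int_0^1D\Phi\big((1-\xi)v_{\rm out}+\xi v\big)\,(v_{\rm in}-v_{\rm out})\,d\xi. \tag{2}$$

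Hence $\|g\|\le\|v_{\rm in}-v_{\rm out}\|\le1$, and $g=0$ when the margin exceeds $1/n$. For class votes, $\|v_{\rm in}-v_{\rm out}\|$ is at most the total variation distance between the two vote distributions, which is at most the quantity $m(x;u)$ of [1].

The curator chooses a budget $B\ge0$, a quota $H\ge1$ of low-margin queries, a number $s\ge0$ of records allowed to exceed the budget, and a split $\epsilon=\epsilon_1+\epsilon_2$ into positive parts. These determine

$$
\begin{gathered}
\beta=e^{-\epsilon}\delta/5,\qquad \ell=\log(1/\beta),\qquad r=\lceil6\epsilon_1^{-1}\log(2T/\beta)\rceil,\qquad z=s+2r,\\
\eta=(4+2\Lambda)\sqrt H/n,\qquad R=z\eta,\qquad W=\sqrt{R(B+R)},\qquad \zeta=3\sqrt{H\ell/k},\\
\Delta=B+2W+4R+\zeta,\qquad \mu=\sqrt{2\ell+2\epsilon_2}-\sqrt{2\ell},\qquad \sigma=\frac{\Delta}{n\mu}.
\end{gathered}\tag{3}
$$

Halting as soon as one accountant exceeds $B$ would reveal the record responsible. We instead subtract that record's contribution gradually, and halt only when many records are over budget.

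**Definition 4** (Corrected vote). With $\phi(a)=\min\{1,(a-B-R)_+/W\}$, let

$$G_t=\Phi(v(x_t))-\frac1n\sum_{u\in\mathcal D}\phi(a_t(u))\,g(x_t;u).$$

**Definition 5** (Score). An integer $j\in\{0,\dots,z-1\}$ is *admissible* at time $t$ if

1. at most $j$ records $u\in\mathcal D$ have $a_t(u)>B+j\eta$, and
2. at most $H$ of the queries $x_1,\dots,x_t$ have margin at most $(z+1-j)/n$.

The score $Z_t$ is the least admissible $j$, or $z$ if there is none.

Both $Z_t$ and $a_t(u)$ are nondecreasing in $t$. If $Z_t<z$, then at most $H$ of the first $t$ queries have margin at most $2/n$.

### 4.2 Results inherited from earlier work

We use three standard facts. The first is the Gaussian moments accountant [4] in its fully adaptive form [9].

**Theorem 1.** Consider two processes that, given the past, draw $y_t$ from $\mathcal N(G_t,\sigma^2I)$ and $\mathcal N(\tilde G_t,\sigma^2I)$ respectively, where both means are functions of $y_1,\dots,y_{t-1}$. If $\sum_{t\le T}\|G_t-\tilde G_t\|^2\le\mu^2\sigma^2$ on every path, the processes are $(\epsilon_2,\beta)$-indistinguishable.

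*Proof.* Given the past, the $t$-th term $c_t$ of the privacy loss is normal, with variance $\mu_t^2=\|G_t-\tilde G_t\|^2/\sigma^2$ and mean $\mu_t^2/2$. Thus $\exp\sum_{\tau\le t}(lc_\tau-l(l+1)\mu_\tau^2/2)$ is a martingale, and $\mathbb E\exp(l\sum_tc_t)\le\exp(l(l+1)\mu^2/2)$ for $l>0$. Take $l=\sqrt{2\ell}/\mu$. By Markov's inequality, the loss exceeds $\mu^2/2+\mu\sqrt{2\ell}=\epsilon_2$ with probability at most $\beta$. The argument is symmetric in the two processes. $\square$

**Theorem 2** (AboveThreshold [2, Theorem 3.23]). Let $\nu_0\sim Lap(2/\epsilon_1)$ and $\nu_1,\dots,\nu_T\sim Lap(4/\epsilon_1)$ be independent. For a fixed sequence $(Z_t)$, output the first $t$ with $Z_t+\nu_t\ge s+r+\nu_0$, or "never". Changing each $Z_t$ by at most one changes the probability of each output by a factor of at most $e^{\epsilon_1}$.

**Theorem 3.** Let $\bar Y$ be the average of $k$ independent Euclidean vectors of norm at most $c$, and let $p\le1/e$. With probability at least $1-p$, we have $\|\bar Y-\mathbb E\bar Y\|\le3c\sqrt{\log(1/p)/k}$.

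*Proof.* This norm has mean at most $c/\sqrt k$, and changes by at most $2c/k$ when one vector changes. Apply McDiarmid's inequality. $\square$

### 4.3 Bounding the effect of one record

Fix a sequence of queries and datasets $\mathcal D$ and $\mathcal D'=\mathcal D\cup\{w\}$ with $w\notin\mathcal D$. Use the same indices and seeds for both, and mark quantities computed from $\mathcal D'$ with a prime. Only the teachers in $I(w)$ can differ. Throughout this subsection we assume the overlap event

$$\mathcal O=\{\,|I(u)\cap I(w)|\le 2k/n\ \text{ for all }u\in\mathcal D\,\}.$$

**Theorem 4** (Accountant bound). If $\min(Z_t,Z_t')<z$, then every $u\in\mathcal D$ satisfies

$$\sum_{\tau\le t}\|g'(x_\tau;u)-g(x_\tau;u)\|^2\le\eta^2.$$

In particular, $|a'_\tau(u)-a_\tau(u)|\le\eta$ for all $\tau\le t$.

*Proof.* Counting the teachers that can differ gives, at every query,

$$\|v'-v\|\le\frac1n,\qquad\|v'_{\rm in}-v_{\rm in}\|\le\frac2n,\qquad\|v'_{\rm out}-v_{\rm out}\|\le\frac1{n-1}\le\frac2n.$$

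In (2), the vector $v_{\rm in}-v_{\rm out}$ therefore moves by at most $4/n$, and the argument of $D\Phi$ by at most $2/n$. Hence $\|g'-g\|\le(4+2\Lambda)/n$.

The two margins of a query differ by at most $1/n$. If either exceeds $2/n$, both exceed $1/n$, and $g=g'=0$. By hypothesis, this holds for all but at most $H$ of the first $t$ queries. $\square$

**Theorem 5** (Score bound). For every $t$, $|Z_t-Z_t'|\le1$.

*Proof.* Let $j=\min(Z_t,Z_t')$. We may assume $j\le z-2$. Then $j$ is admissible for one dataset, and we show that $j+1$ is admissible for the other.

By Theorem 4, a record whose accountant exceeds $B+(j+1)\eta$ in the second dataset is either $w$ or exceeds $B+j\eta$ in the first. There are at most $j+1$ such records. A query with margin at most $(z-j)/n$ in the second dataset has margin at most $(z+1-j)/n$ in the first. There are at most $H$ such queries. $\square$

Although $w\notin\mathcal D$, Definition 3 defines $g(x;w)$ and $a_t(w)$ from the index set $I(w)$ and the teachers trained on $\mathcal D$. These quantities appear only in the analysis.

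**Theorem 6** (Vote bound). If $Z_t<z$ and $a_t(w)\le\zeta$, then $\sum_{\tau\le t}\|G'_\tau-G_\tau\|^2\le\Delta^2/n^2$.

*Proof.* Write $g_\tau^u=g(x_\tau;u)$ and $\phi_\tau^u=\phi(a_\tau(u))$. Since $v'_{\rm out}(x;w)=v_{\rm out}(x;w)$, we have $n[\Phi(v'(x))-\Phi(v(x))]=g'(x;w)-g(x;w)$. Therefore

$$n(G'_\tau-G_\tau)=(1-\phi_\tau'^{\,w})g_\tau'^{\,w}-g_\tau^w-\sum_{u\in\mathcal D}\big(\phi_\tau'^{\,u}g_\tau'^{\,u}-\phi_\tau^ug_\tau^u\big). \tag{4}$$

We bound each term in the Euclidean norm of sequences indexed by $\tau\le t$.

The first term vanishes once $a'_\tau(w)\ge B+R+W$. It is thus supported on an initial segment on which $g'^{\,w}$ has norm at most $B+R+W$, and its own norm is no larger. The second term has norm at most $\zeta$.

For the sum, let $j=Z_t\le z-1$. All but $j$ records have $a_t(u)\le B+j\eta$, and hence $a_t'(u)\le B+R$ by Theorem 4. These records contribute zero. For each remaining record, write

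$$\phi'_\tau g'_\tau-\phi_\tau g_\tau=\phi'_\tau(g'_\tau-g_\tau)+(\phi'_\tau-\phi_\tau)g_\tau.$$

The first part has norm at most $\eta$. In the second, $|\phi'_\tau-\phi_\tau|\le\eta/W$, and this difference vanishes once $a_\tau(u)\ge B+R+W+\eta$. The whole sum therefore has norm at most

$$z\Big(\eta+\frac\eta W(B+R+W+\eta)\Big)\le W+3R,$$

where we used $z\eta=R$, $R(B+R)=W^2$ and $\eta\le W$. The three bounds add up to $\Delta$. $\square$

### 4.4 Private prediction and knowledge transfer

---

**Algorithm 1** Bagging with out-of-bag accountants

1. Draw the indices $h_i(u)$ and train the $nk$ teachers. Draw $\nu_0\sim Lap(2/\epsilon_1)$.
2. For $t=1,\dots,T$:
   - Receive $x_t$, update the accountants, and compute $Z_t$.
   - Draw $\nu_t\sim Lap(4/\epsilon_1)$. If $Z_t+\nu_t\ge s+r+\nu_0$, halt.
   - Otherwise release $y_t=G_t+\mathcal N(0,\sigma^2I)$.

---

As in [1, 5], the answers can be used to label public data and train a student. This is post-processing and costs no further privacy.

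**Theorem 7** (Main theorem). Let $k\ge3n\log(N/\beta)$, and set the parameters as in (3).

(a) For every learner, Algorithm 1 is $(\epsilon,\delta)$-differentially private.

(b) With probability at least $1-\beta$, the following holds in every round $t$ that is reached. If at most $s$ records have $a_t(u)>B$, and at most $H$ of $x_1,\dots,x_t$ have margin at most $(2r+1)/n$, then $x_t$ is answered and $\|G_t-\Phi(v(x_t))\|\le s/n$.

*Proof.* By the Laplace tail bound and a union bound, with probability at least $1-\beta$,

$$|\nu_t-\nu_0|<r\quad\text{for all }t\le T. \tag{5}$$

On this event the algorithm continues whenever $Z_t\le s$ and halts whenever $Z_t=z$. The hypotheses of (b) make $s$ admissible. They also leave at most $s$ nonzero terms in the sum of Definition 4, each of norm at most one. This proves (b).

For (a), fix $\mathcal D$ and $\mathcal D'=\mathcal D\cup\{w\}$. By averaging, we may assume that the analyst is deterministic. Let $\omega$ consist of all seeds and all indices of records in $\mathcal D'$. Then $Z_t,Z_t',G_t,G_t'$ and $a_t(w)$ are functions of $(\omega,y_1,\dots,y_{t-1})$.

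Call round $t$ *regular* if $\mathcal O$ holds, $Z_t<z$ and $a_t(w)\le\zeta$. The regular rounds form an initial segment. Let $\mathcal G$ be the event that $\mathcal O$ holds and every answered round is regular. We compare four joint laws of $\omega$ and the transcript.

| Law | Score tested | Mean of the answer |
|---|---|---|
| $P$ | $Z_t$ | $G_t$ |
| $Q$ | $Z_t$ | $G'_t$ in regular rounds, $G_t$ otherwise |
| $Q'$ | $Z_t$ | $G'_t$ |
| $P'$ | $Z'_t$ | $G'_t$ |

Under each law, the density of a transcript given $\omega$ has two factors. One is the product of the Gaussian densities of its answers. The other is the probability that the test stops as recorded when run on the fixed scores determined by that transcript.

*Step 1: $P(\mathcal G^c)\le3\beta$.* Each $|I(u)\cap I(w)|$ is $\mathrm{Bin}(k,1/n)$, so Chernoff's bound gives $P(\mathcal O^c)\le Ne^{-k/(3n)}\le\beta$. By (5), some round with $Z_t=z$ is answered with probability at most $\beta$.

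Under $P$, the indices of $w$ are independent of the entire run. Condition on a run whose last answered round $p$ has $Z_p<z$. Let $J$ be the set of rounds up to $p$ with margin at most $2/n$, so that $|J|\le H$. By (2), $a_p(w)$ is at most the norm of

$$\frac1k\sum_{i=1}^k\Big(f_{i,h_i(w)}(x_t)-\frac1{n-1}\sum_{j\ne h_i(w)}f_{ij}(x_t)\Big)_{t\in J}.$$

The summands are conditionally independent, with mean zero and norm at most $\sqrt H$. By Theorem 3, $a_p(w)>\zeta$ has conditional probability at most $\beta$.

*Step 2: $P$ and $Q$ are $(\epsilon_2,\beta)$-indistinguishable.* Fix $\omega$ and generate all $T$ answers without testing. Theorem 6, applied at the last regular round, bounds the total squared difference of the means by $\Delta^2/n^2=\mu^2\sigma^2$ on every path. So Theorem 1 applies. Both laws are then obtained by the same randomized truncation, which tests the scores $Z_t$.

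*Step 3: combining the comparisons.* The laws $Q$ and $Q'$ agree on subsets of $\mathcal G$. By Theorems 2 and 5, the densities of $Q'$ and $P'$ are within a factor $e^{\epsilon_1}$ on $\mathcal O$. For any event $\mathcal S$,

$$P(\mathcal S)\le P(\mathcal S\cap\mathcal G)+3\beta\le e^{\epsilon_2}Q'(\mathcal S\cap\mathcal G)+4\beta\le e^\epsilon P'(\mathcal S)+4\beta.$$

In the other direction, $Q'(\mathcal S\cup\mathcal G^c)=Q(\mathcal S\cup\mathcal G^c)$, because the complement of this event lies in $\mathcal G$. Also $P'(\mathcal O^c)=P(\mathcal O^c)\le\beta$. Hence

$$P'(\mathcal S)\le e^{\epsilon_1}Q(\mathcal S\cup\mathcal G^c)+\beta\le e^{\epsilon_1}\big(e^{\epsilon_2}(P(\mathcal S)+3\beta)+\beta\big)+\beta\le e^\epsilon P(\mathcal S)+\delta.\qquad\square$$

**Remarks.** (i) Take the identity link, $\epsilon_1=\epsilon_2=\epsilon/2\le1/2$, $2\le T\le1/\delta$, $H=T$ and $B=\gamma\sqrt T$. Since $\Delta\le2B+6R+\zeta$,

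$$\sigma=O\Big(\frac{\sqrt{TL}}{\epsilon n}\Big(\gamma+\kappa+\frac sn+\sqrt{\frac Lk}\Big)\Big). \tag{6}$$

In [1], noise of standard deviation $\sigma$ on the vote shares corresponds to $\lambda=\sqrt2/(n\sigma)$. Since $m\ge1/2$, that accountant reports a loss of at least $2\sqrt{TL}/(n\sigma)$ after $T$ queries, on every dataset.

(ii) If $R+\zeta=o(B)$, then $\Delta=(1+o(1))B$. The noise is then asymptotically what Theorem 1 would require if $B/n$ were a known bound on the global sensitivity.

(iii) For two classes, take $\Phi(a)=\int_{1/2}^a(1-8|b-\tfrac12|)_+\,db$, so that $\Lambda=8$, and classify by the sign of $y_t$. If $n>8(2r+1)$, a query on which three quarters of the teachers agree adds nothing to any accountant and does not count against $H$. Such queries affect $\sigma$ only through $\log T$.

## 5 Optimality

Let $K=[0,1]$, and fix a learner and queries $x_1,\dots,x_T$. Let $f_S$ be the teacher trained on a set $S$ containing each record independently with probability $1/n$. For the identity link, the expected vote and gap are

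$$v_\infty(x)=\mathbb Ef_S(x),\qquad g_\infty(x;u)=\mathbb E[f_S(x)\mid u\in S]-\mathbb E[f_S(x)\mid u\notin S].$$

A dataset has *influence at most $\gamma$* if $\frac1T\sum_tg_\infty(x_t;u)^2\le\gamma^2$ for each of its records. The *error* of a mechanism is $\mathbb E\frac1T\sum_t|y_t-v_\infty(x_t)|$.

Small influence does not require a stable learner. As in [19], Bessel's inequality for the standardized indicators of $u\in S$ gives $\sum_ug_\infty(x;u)^2\le n/2$ for every learner. For example, if the learner ignores identifiers and each value in the dataset occurs at least $h$ times, the influence is at most $\sqrt{n/(2h)}$.

In Theorem 8, Lemma 9 and Theorem 10(a), we assume

$$\epsilon\le1,\qquad L\ge8,\qquad\kappa\le1,\qquad T\ge49L,\qquad\delta\le\frac1{Tn^2},\qquad N\ge\frac{\sqrt{TL}}\epsilon.$$

### 5.1 The optimal error

**Theorem 8.** For $\gamma\in[0,1]$, let

$$\mathcal E=\min\Big\{1,\ \frac{\sqrt{TL}}{\epsilon n}(\gamma+\kappa)\Big\}.$$

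There are absolute constants $c,C>0$ such that the following hold.

(a) For every learner and list of queries, Algorithm 1 with suitable parameters and $k=O(n^4\log(N/\delta))$ has error at most $C\mathcal E$ on every dataset of influence at most $\gamma$. Here answers are clipped to $[0,1]$, and unanswered queries receive $1/2$.

(b) There are a learner and a list of queries for which every $(\epsilon,\delta)$-differentially private mechanism has error at least $c\mathcal E$ on some dataset of influence at most $\gamma$. The mechanism may know the learner and use unlimited computation.

We need a version of the fingerprinting argument [20].

**Lemma 9.** Let $\theta$ be uniform on $[-1,1]^T$. Given $\theta$, let $X\in\{\pm1\}^{M\times T}$ have independent entries with $\mathbb EX_{it}=\theta_t$, and let $\bar X$ be its average row. Let $Y=Y(X)\in[-1,1]^T$ be a randomized map such that

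$$\mathbb P(Y(X)\in\mathcal S)\le\delta^{-1/2}\big(\mathbb P(Y(X')\in\mathcal S)+(n-1)\delta\big) \tag{7}$$

for all events $\mathcal S$ and all fixed $X,X'$ differing in one row. If $\mathbb E\|Y-\bar X\|_1\le T/6$ or $\mathbb E\|Y-\theta\|_1\le T/6$, then $T<49M^2L$.

*Proof.* Differentiating the likelihood of $X$ gives

$$\mathbb E\Big[Y_t\sum_i(X_{it}-\theta_t)\Bigm|\theta\Big]=(1-\theta_t^2)\,\frac{\partial}{\partial\theta_t}\mathbb E[Y_t\mid\theta].$$

Put $U_i=\langle Y,X_i-\theta\rangle$. Integration by parts yields $\sum_i\mathbb EU_i=2\mathbb E\langle\theta,Y\rangle$. Since $\mathbb E\langle\theta,\bar X\rangle=\mathbb E\|\theta\|^2=T/3$, either accuracy hypothesis makes this at least $T/3$.

Let $Y'$ be computed after resampling row $i$. Given $\theta$, it is independent of $X_i$, so Hoeffding's inequality gives $\mathbb P(\langle Y',X_i-\theta\rangle>\sqrt{2TL})\le\delta$. Applying (7) conditionally on $\theta$ and both matrices, we obtain

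$$\mathbb P(U_i>\sqrt{2TL})\le n\sqrt\delta\le T^{-1/2}.$$

As $U_i\le2T$, it follows that $T/3\le M(\sqrt{2TL}+2\sqrt T)$. For $L\ge8$ this implies $\sqrt T<7M\sqrt L$. $\square$

*Proof of Theorem 8(a).* Use the identity link, $s=0$, $H=T$, $\epsilon_1=\epsilon_2=\epsilon/2$, $B=(\gamma+n^{-2})\sqrt T$ and $k=\lceil9n^4\log(N/\beta)\rceil$.

For each $u$, the vector $(g(x_t;u))_{t\le T}$ is an average of $k$ independent vectors with norm at most $\sqrt T$ and mean $(g_\infty(x_t;u))_{t\le T}$. By Theorem 3 and a union bound, all accountants stay at most $B$ with probability at least $1-\beta$. By Theorem 7(b), with probability at least $1-2\beta$, every query is answered with $G_t=v(x_t)$.

Also $\mathbb E|v(x_t)-v_\infty(x_t)|\le k^{-1/2}$. The error is thus at most $\min\{1,\sigma+k^{-1/2}+2\beta\}$. Both $k^{-1/2}$ and $2\beta$ are at most $n^{-2}\le\kappa^2\le\mathcal E$, and (6) completes the proof. $\square$

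*Proof of Theorem 8(b).* Set

$$M=\big\lfloor\sqrt{T/L}/7\big\rfloor,\qquad b=\lfloor L/(8\epsilon)\rfloor,\qquad q=1-(1-1/n)^b.$$

Then $M\ge\sqrt{T/L}/14$ and $q\ge b/(2n)\ge\kappa/32$.

*The datasets.* For $X\in\{\pm1\}^{M\times T}$, let $\mathcal D_X$ consist of $M$ groups, each with a left and a right half of $b$ records. A record in group $i$ stores $i$, its half, a serial number and the row $X_i$. There are $2bM\le N$ records. The queries are $x_t=t$.

*The learner.* Given a bag $S$, let $A_i$ and $A_i'$ indicate whether $S$ meets the left and the right half of group $i$. For the random bag these are independent $\mathrm{Bernoulli}(q)$ variables. The learner also draws independent coins $C_i\sim\mathrm{Bernoulli}(\max\{\gamma,q\})$.

For $F\in\{0,1\}^M$, let $\Psi_t(F)$ be the average of $X_{it}$ over $\{i:F_i=1\}$, or zero if this set is empty. With products taken coordinatewise, define

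$$f_S(t)=\begin{cases}\frac12+\frac16\Psi_t(AC)&\text{if }\gamma\ge q,\\[4pt]\frac12+\frac16\big[\Psi_t(AC)+\Psi_t(A'C)-\Psi_t(AA')\big]&\text{if }\gamma<q.\end{cases}$$

This lies in $[0,1]$ and uses only rows stored in $S$. On bags that are not subsets of any $\mathcal D_X$, the learner votes $1/2$.

*Influence.* In the first case, the membership of a record of group $i$ matters only if $C_i=1$, so $|g_\infty|\le\gamma$.

In the second case, take $u$ in a left half and condition on $u\in S$ or on $u\notin S$. Under either conditioning, $A'$ and $C$ have the same law and are independent of $A$. The first and third terms in the bracket therefore cancel in expectation, while the second does not involve $u$. So $g_\infty(t;u)=0$. Right halves are symmetric. In both cases every $\mathcal D_X$ has influence at most $\gamma$.

*The bagged vote.* Each argument of $\Psi_t$ above has independent $\mathrm{Bernoulli}(\rho)$ coordinates, where $\rho=q\max\{\gamma,q\}\ge\kappa(\gamma+\kappa)/2048$. By symmetry among the groups,

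$$v_\infty(t)=\tfrac12+\tfrac V6\bar X_t,\qquad V=1-(1-\rho)^M\ge\tfrac12\min\{1,M\rho\}.$$

Since $\kappa\sqrt{T/L}=\sqrt{TL}/(\epsilon n)$, we have $V=\Omega(\mathcal E)$.

*Privacy.* Suppose that a private mechanism has error at most $V/36$ on every $\mathcal D_X$. Let $Y_t$ be $6(y_t-\frac12)/V$, clipped to $[-1,1]$. Then $\mathbb E\|Y-\bar X\|_1\le T/6$.

Changing a row of $X$ takes $2b$ deletions followed by $2b$ insertions. Iterating Definition 2 gives

$$\mathbb P(Y(X)\in\mathcal S)\le e^{4b\epsilon}\big(\mathbb P(Y(X')\in\mathcal S)+4b\delta\big).$$

This implies (7), because $4b\le L/(2\epsilon)\le n/2$. Lemma 9 now gives $T<49M^2L$, contradicting the choice of $M$. $\square$

### 5.2 Comparison with earlier methods

Neither a single partition nor a quadratic bound on the moments accountant at all orders can achieve this gain. The last part below shows that the stopping time must also be privatized.

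**Theorem 10.**

(a) Suppose that an aggregator sees only the $n$ vote vectors of one partition, and is $(\epsilon,\delta)$-differentially private under replacement of one vector. If $T\ge49n^2L$, it has error greater than $1/12$ for some learner of zero influence.

(b) Let $N\ge2n$. There is a learner for which any mechanism with moments accountant at most $\rho_0\,l(l+1)$ for all $l>0$, and error at most $1/64$ on all datasets of zero influence, must have $T\le32\rho_0n^2$.

(c) With arbitrary base learners, as permitted in [1], the student output by Algorithm 1 of [1] can fail to be $(\epsilon',\delta')$-differentially private for any given $\epsilon'<\infty$ and $\delta'<1$. Thus Theorem 6 of [1] does not hold in its claimed generality.

*Proof.* (a) For $\theta\in[-1,1]^T$, consider the learner that ignores its data, draws independent signs $X_t$ with means $\theta_t$, and votes $(1+X_t)/2$ on query $t$. It has zero influence, and $v_\infty=(1+\theta)/2$. If the error were at most $1/12$ for every $\theta$, Lemma 9 would apply with $M=n$ and $Y$ equal to $2y-1$ clipped to $[-1,1]^T$. This would give $T<49n^2L$.

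(b) Use the zero-influence learner from the proof of Theorem 8(b), with $M=1$ and $b=n$. Then $v_\infty(t)=\frac12+q^2X_t/6$, where $q\ge1-1/e$ and so $q^2/6>1/16$. The answers therefore recover, in expectation, at least three quarters of the signs of a uniform $X$. By Fano's inequality, the mutual information satisfies $I(X;y)\ge T/8$ nats.

The hypothesis on the moments is $\rho_0$-zero-concentrated differential privacy. Its group privacy property [22] bounds by $\rho_0(2n)^2$ the Kullback–Leibler divergence between the outputs on $\mathcal D_X$ and on the empty dataset. Hence $I(X;y)\le4\rho_0n^2$.

(c) Use two classes and batch size one. The algorithm of [1] continues while $\max_u\sum_tm(x_t;u)^2<t_0$, where $t_0$ depends on its privacy parameters but not on $k$. Choose these parameters so that $t_0\ge1$.

Let each teacher be a constant classifier, predicting class 1 if its chunk contains $w$ and an independent uniform class otherwise. On $\mathcal D\cup\{w\}$ we have $m(x;w)=1$, so exactly $\lceil t_0\rceil$ queries are answered. On $\mathcal D$, with probability tending to one as $k\to\infty$, every value of $m$ is at most $0.6$. The number of queries answered is then at least $t_0/0.36>\lceil t_0\rceil$ and at most $\lceil4t_0\rceil$.

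Let the public points be the standard basis of $\mathbb R^p$, sampled uniformly. Let the student be logistic regression without intercept, initialized at zero. As $p\to\infty$, the sampled points are distinct with probability tending to one, and each gradient step then makes exactly one more weight nonzero. So the event that the student has more than $\lceil t_0\rceil$ nonzero weights has probability tending to one on $\mathcal D$, and probability zero on $\mathcal D\cup\{w\}$. $\square$

## 6 Discussion

Multiple partitions let the curator measure each record's influence from teachers that are already trained, and they keep these measurements stable when another record is added. Charging for the measured influence turns the constant-factor saving of [1] into a polynomial one, with an unconditional privacy guarantee and the optimal error for a given influence bound.

The gain is asymptotic. It requires $n$ to be well above $L/\epsilon$, and we have not optimized constants or run experiments. Three questions remain open: (i) whether the dependence of (6) on $k$ and $s$ is optimal; (ii) whether controlling the joint influence of pairs or larger sets of records allows an efficient mechanism to pass $n^4$ queries; and (iii) what the optimal rate is when only labels, rather than vote shares, must be accurate.

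## References

[1] J. Jordon, J. Yoon, M. van der Schaar. Differentially private bagging: Improved utility and cheaper privacy than subsample-and-aggregate. NeurIPS, 2019.

[2] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[3] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[4] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[5] N. Papernot et al. Semi-supervised knowledge transfer for deep learning from private training data. arXiv:1610.05755.

[6] N. Papernot et al. Scalable private learning with PATE. arXiv:1802.08908.

[7] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101.

[8] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

[9] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. arXiv:2008.11193.

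[10] Y.-X. Wang. Per-instance differential privacy. *Journal of Privacy and Confidentiality*, 2019.

[11] R. Cummings et al. Advancing differential privacy: Where we are now and future directions for real-world deployment. arXiv:2304.06929.

[12] A. Sealfon, J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. arXiv:1905.10477.

[13] K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. arXiv:2407.04945.

[14] P. Jain, A. Smith, C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. arXiv:2403.04630.

[15] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[16] N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs, 2023.

[17] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

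[18] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.

[19] J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.

[20] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[21] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[22] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
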